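# Extreme quantiles without a tail type: one estimator and the exact extrapolation ranges for closed-form and non-oscillating tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme quantile estimators are usually designed for a given type of tail. We construct one estimator $\hat x_p$ which uses no such information. For four classes of continuous distributions, we determine exactly the orders $p_n\le 1/n$ at which $\bar F(\hat x_{p_n})/p_n\to1$ in probability can be achieved for every member of the class. Suppose first that the right endpoint is infinite. If the density is given, beyond an unknown threshold, by an unknown closed formula, the condition is $\log(1/p_n)\log_1 n\cdots\log_q n=o(\sqrt n)$ for every $q$, where $\log_q$ is the $q$-th iterated logarithm. If the tail is only non-oscillating in the sense of Hardy, with quantiles bounded by an iterated exponential, the condition is $\log(1/(np_n))=O((\log n)^{1-\varepsilon})$ for some $\varepsilon>0$. For a finite endpoint and an extreme-value index above $-1/2$, the respective conditions on $\log(1/(np_n))$ are $o(\log n)$ and $O(\log\log n)$. The same estimator attains the four ranges, and no estimator goes further. The results are pointwise in the distribution, and the estimator is a theoretical construction rather than an algorithm.

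**AMS Subject Classifications:** 62G32, 62G20, 03C64.

**Keywords:** Extreme quantile, Weibull tail-distributions, super-heavy tails, Hardy field, o-minimality.

## 1 Motivations

Let $X_1,\dots,X_n$ be independent random variables with continuous distribution function $F$ and survival function $\bar F=1-F$. An extreme quantile is a level exceeded with a prescribed probability $p_n\le1/n$. Its estimation requires a model for the tail. Gardes, Girard and Guillou [11] gathered several such models in the family

$(\mathbf A_1(\tau,\theta))$ $\quad\bar F(x)=\exp(-K_\tau^{\leftarrow}(\log H(x)))$ for large $x$,

where $K_\tau(x)=\int_1^xu^{\tau-1}du$, $\tau\in[0,1]$, and $H^{\leftarrow}(t)=t^\theta\ell(t)$ with $\theta>0$ and $\ell$ slowly varying. It runs from Weibull-type tails ($\tau=0$) to Pareto-type tails ($\tau=1$). Their estimators use the value of $\tau$, and are studied under a second-order condition $(\mathbf A_2(\rho))$: $\log(\ell(\lambda t)/\ell(t))\sim b(t)K_\rho(\lambda)$ with $\rho<0$ and $b(t)\to0$. They conclude by asking for the treatment of an unknown $\tau$, of super-heavy tails [10], and of transformed variables, including those with a finite endpoint. These requests lead to one question: is it possible to extrapolate without choosing a type of tail at all, and how far?

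Such a question needs a criterion which is unaffected by increasing transformations of the data. We call an estimator $\tilde x_n$ *consistent at the orders* $(p_n)$ if

$$\bar F(\tilde x_n)/p_n\xrightarrow{P}1,\tag{1}$$

and consistent on a class if (1) holds for each $F$ in the class.

For Pareto-type tails with $\rho<0$, the theory of the Weissman estimator [21, 12] gives (1) up to $\log(1/p_n)$ of order about $n^{-\rho/(1-2\rho)}$. For Weibull-type tails, the rates of [11] are logarithmic. In the Gaussian case they do not give (1) at $p_n=n^{-2}$. Extrapolation errors are analysed in [2], and a refined estimator is proposed in [9]. The parameter $\tau$ is estimated in [8]. The closest work is that of de Valk [19], who introduced the log-generalized Weibull limit. Under this condition, he obtains the weaker property $\log\bar F(\tilde x_n)/\log p_n\to1$ for $p_n=n^{-a}$. Asymptotically normal estimators in that model are given in [20, 1]. All these approaches fix in advance the scale on which the tail is regular.

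We replace this choice by one of two qualitative assumptions: the tail has *some* closed formula, or it does not oscillate. Put $d_n=\log(1/(np_n))$. We prove that a consistent estimator exists if and only if the following holds.

| | Infinite endpoint | Finite endpoint, index $\gamma>-1/2$ |
|---|---|---|
| Closed form | $d_n\log_1n\cdots\log_qn=o(\sqrt n)$ for all $q$ | $d_n=o(\log n)$ |
| Non-oscillating, quantiles bounded by an iterated exponential | $d_n=O((\log n)^{1-\varepsilon})$ for some $\varepsilon>0$ | $d_n=O(\log\log n)$ |

A single estimator attains the four ranges. For comparison, the exponential distribution with unknown scale already requires $d_n=o(\sqrt n)$. For closed-form tails with an infinite endpoint, not knowing the formula, its parameters, the threshold or the type of tail thus costs only logarithmic factors. The second row is nonparametric and involves no second-order condition. Its classes do not contain the model of [19], which tolerates some oscillation, and are not contained in it.

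The classes and the estimator are defined in Section 2. The results are stated in Section 3 and discussed in Section 4. Section 5 and the appendix contain the proofs.

## 2 Model and estimators

### 2.1 Definition and first properties

All distribution functions are continuous, except the empirical one $F_n$. The supremum norm is denoted by $\|\cdot\|$ and the right endpoint of $F$ by $x^*$. We set

$$\Lambda=-\log\bar F,\qquad V(t)=\inf\{x:\Lambda(x)\ge t\}.$$

Thus $\Lambda(V(t))=t$, and the quantile of order $p$ is $V(\log(1/p))$. For another distribution function $G$, we write $x_G^*$, $\Lambda_G$ and $V_G$. The iterates of $\log$ and $\exp$ are $\log_q$ and $\exp_q$, with $\log_0=\exp_0$ the identity, and

$$\Pi_q(t)=1/\log_q'(t)=t\log_1t\cdots\log_{q-1}t.$$

A set, or a function through its graph, is *definable* if it is described by a finite formula built from real constants, $+$, $\times$, $<$, $\exp$, $\arctan$, the Gaussian distribution function, logical connectives and quantifiers over $\mathbb R$. This is our meaning of "closed form". It allows logarithms, real powers, compositions, inverses, derivatives and limits.

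A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions which is closed under differentiation [13, 16]. Its elements are called *Hardy germs*. They and all their derivatives are eventually monotone, which is the sense in which they do not oscillate.

The four classes are defined by the following conditions.

$(\mathbf C)$ $x^*=\infty$ and $F$ has a definable density on some half-line $(x_0,\infty)$.

$(\mathbf N)$ For every $m$, there is a Hardy germ $V_m\to\infty$, bounded by some $\exp_i$, such that $\Lambda(V_m(t))=t+o(t^{-m})$.

$(\mathbf N^*)$ $x^*<\infty$, $V$ is a Hardy germ and $\gamma=\lim_{t\to\infty}V''(t)/V'(t)>-1/2$.

$(\mathbf C^*)$ $(\mathbf N^*)$ holds and $F$ has a definable density on some interval $(x_0,x^*)$.

Condition $(\mathbf N)$ holds in particular when $V$ itself is an unbounded Hardy germ below some $\exp_i$. In $(\mathbf N^*)$, the limit $\gamma\le0$ is the extreme-value index. We say that $F$ has *depth* $q\ge1$ if

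$$\log_q\Lambda(x)-\log_lx\ \text{ has a finite limit as } x\to\infty,\text{ for some integer } l\ge0.\tag{2}$$

**Proposition 1**

*(i) $(\mathbf C)$ implies $(\mathbf N)$, and implies that $F$ has depth $q$ for some $q$.*

*(ii) Under $(\mathbf A_1(\tau,\theta))$, $F$ has depth 2. If $\tau=1$, it has depth 1.*

*(iii) $(\mathbf A_1(\tau,\theta))$ with $\tau>0$ and $(\mathbf A_2(\rho))$ together imply $(\mathbf N)$.*

Estimating the parameters of a formula is not enough for extrapolation. Take $\Lambda(x)=x+\alpha(\exp_2x-e)$ for $x\ge0$. The values $\alpha=0$ and $\alpha=\exp(-n^2)$ cannot be distinguished from $n$ observations, yet their quantiles of order $n^{-3}$ are about $3\log n$ and $2\log n$. The next result removes all such instabilities by a countable decomposition, with no exceptional parameter values.

**Proposition 2** *Let $q\ge1$. The distributions of depth $q$ satisfying $(\mathbf C)$ are covered by countably many classes $\mathcal C$ with the following property. There are $C$, $x_0>0$ and a compact interval $J\subset(x_0,\infty)$ such that every $G\in\mathcal C$ is $C^1$ with $\exp_q1\le\Lambda_G<\infty$ on $(x_0,\infty)$, and*

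$$\sup_{x>x_0}|\log_q\Lambda_{G_1}(x)-\log_q\Lambda_{G_2}(x)|\le C\sup_J|G_1-G_2|\quad\text{for all }G_1,G_2\in\mathcal C.\tag{3}$$

### 2.2 Examples

Condition $(\mathbf C)$ holds, for all parameter values, for the Gaussian, gamma, Weibull, logistic, Benktander, lognormal, Student, Burr, log-gamma and skew-normal distributions. It also holds for the Gompertz distribution, which is lighter than every Weibull tail, and for the log-Pareto distribution, which lies in no maximum domain of attraction. It is preserved by finite mixtures, and by continuous strictly increasing definable transformations tending to infinity.

Condition $(\mathbf C^*)$ holds for the beta distribution with second parameter above 2. It also holds for $x^*-1/X$ when $X>0$ satisfies $(\mathbf C)$ and $(\mathbf A_1(\tau,\theta))$ with $\tau<1$ or $\theta<1/2$.

### 2.3 Definition of the estimators

Consider the following countable list of classes.

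**(a)** The classes of Proposition 2, for all $q\ge1$.

**(b)** For $\mathcal C$ in (a) and a compact interval $I$ with rational ends, the class $\mathcal C^*(I)$ of all $G$ with $x_G^*\in I$ and $G^*\in\mathcal C$. Here $G^*(y)=G(x_G^*-1/y)$, $y>0$.

**(c)** For integers $r,j\ge0$ and $m,s_0\ge1$, the class $\mathcal N(r,j,m,s_0)$ of all $G$ for which some $C^m$ function $W_G$ satisfies, for $s\ge s_0$,

$$s^{-2}\le W_G'(s)\le1,\qquad|W_G^{(m)}(s)|\le s^{1-m},\qquad|\log_r\Lambda_G(\exp_jW_G(s))-s|\le s^{-m}.$$

**(d)** For rational $a\in(0,1/2)$ and integers $m,t_0\ge1$, the class $\mathcal N^*(a,m,t_0)$ of all $G$ for which $W_G=\log V_G'$ is $C^m$ on $[t_0,\infty)$, with $|W_G'(t)|\le a$ and $|W_G^{(m)}(t)|\le t^{2-m}$ there.

Let $\mathcal K_1,\mathcal K_2,\dots$ be their closures for $\|\cdot\|$. Fix a sequence $\omega_n\to\infty$, as slow as desired, such that $\omega_n=o(\log_qn)$ for every $q$. The distributions compatible with the data form the set

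$$\mathcal B_n=\Big\{G:\ \|G-F_n\|<\frac{\omega_n}{\sqrt n},\ \ \|\bar G^{1/2}-\bar F_n^{1/2}\|<\frac{\log n}{\sqrt n}\Big\}.$$

Let $\mathcal M_0$ be the set of all continuous distribution functions. For $i=1,\dots,n$, put $\mathcal M_i=\mathcal M_{i-1}\cap\mathcal K_i$ if this set meets $\mathcal B_n$, and $\mathcal M_i=\mathcal M_{i-1}$ otherwise. Choose $\hat F_n\in\mathcal M_n\cap\mathcal B_n$, or a fixed distribution if $\mathcal B_n$ is empty, and define

$$\hat\Lambda_n=\Lambda_{\hat F_n},\qquad\hat x_p=V_{\hat F_n}(\log(1/p)).\tag{4}$$

The choice can be made measurable. Indeed, $\mathcal M_0$ is separable and $\mathcal B_n$ is open, so it suffices to fix a dense sequence in each finite intersection of the $\mathcal K_i$ and to take its first term in $\mathcal B_n$.

Selection among countably many hypotheses is an idea found in [5, 3, 6]. Our task is to find a list which covers the four classes, and on whose members the observed part of the distribution controls the unobserved part as far as is possible.

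## 3 Asymptotic properties

Throughout, $p_n\le1/n$, $t_n=\log(1/p_n)$ and $d_n=t_n-\log n$.

### 3.1 Main results

**Theorem 1**

*(i) Suppose that $F$ satisfies $(\mathbf C)$ and has depth $q$. There are $C$ and $x_0$, depending on $F$, such that with probability tending to one*

$$\sup_{x>x_0}|\log_q\hat\Lambda_n(x)-\log_q\Lambda(x)|\le C\omega_n/\sqrt n.\tag{5}$$

*Moreover, $\hat x_{p_n}$ is consistent whenever $\omega_n\Pi_q(t_n)=o(\sqrt n)$.*

*(ii) There is an estimator consistent on the class $(\mathbf C)$ at the orders $(p_n)$ if and only if*

$$t_n\log_1n\cdots\log_qn=o(\sqrt n)\quad\text{for every }q\ge1.\tag{6}$$

*In that case, $\hat x_{p_n}$ is such an estimator.*

For instance, $p_n=\exp(-\sqrt n/(\log n)^2)$ can be reached, while $p_n=\exp(-\sqrt n/(\log n\log\log n))$ cannot.

For non-oscillating tails, we treat a whole scale of criteria. Given an integer $r\ge0$, call $\tilde x_n$ *$r$-consistent* if $\log_r\Lambda(\tilde x_n)-\log_rt_n\to0$ in probability. The case $r=0$ is (1), and $r=1$ is the criterion of [19].

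**Theorem 2** *Let $r\ge0$ and $s_n=\log_{r+1}n$.*

*(i) Suppose that $(\mathbf N)$ holds, and let $\varepsilon\in(0,1)$ and $N>0$. With probability tending to one,*

$$|\log_r\Lambda(\hat x_p)-\log_{r+1}(1/p)|\le s_n^{-N}$$

*for all $p$ such that $s_n\le\log_{r+1}(1/p)\le s_n+s_n^{1-\varepsilon}$.*

*(ii) There is an estimator $r$-consistent on the class $(\mathbf N)$ at the orders $(p_n)$ if and only if*

$$\log_rt_n-s_n=O(s_n^{1-\varepsilon})\quad\text{for some }\varepsilon>0.\tag{7}$$

*(iii) For $r=0$, condition (7) remains necessary on the subclass where $V$ is a Hardy germ and $(\mathbf A_1(\tau,\theta))$ holds with given values of $\tau$ and $\theta$.*

Part (iii) says that, for non-oscillating tails, knowing both $\tau$ and $\theta$ does not enlarge the range at all. For $r=1$, the range is $\log(1/p_n)\le\log n\cdot\exp((\log\log n)^{1-\varepsilon})$. It goes beyond every polynomial order, and applies to super-heavy tails as well.

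The last two theorems concern finite endpoints.

**Theorem 3**

*(i) Under $(\mathbf C^*)$, if $A>1$ and $A|\gamma|<1/2$, then $\sup_{n^{-A}\le p\le1/n}|\bar F(\hat x_p)/p-1|\to0$ in probability.*

*(ii) There is an estimator consistent on the class $(\mathbf C^*)$ at the orders $(p_n)$ if and only if $d_n=o(\log n)$.*

**Theorem 4**

*(i) Under $(\mathbf N^*)$, for all $K,N>0$, with probability tending to one, $|\log(\bar F(\hat x_p)/p)|\le(\log n)^{-N}$ for all $p$ such that $(\log n)^{-K}\le np\le1$.*

*(ii) There is an estimator consistent on the class $(\mathbf N^*)$ at the orders $(p_n)$ if and only if $d_n=O(\log\log n)$.*

### 3.2 Application to Weibull and log-Weibull tail-distributions

Since (5) holds up to infinity, tail parameters can be read from $\hat\Lambda_n$. Let

$$\hat\tau_n=\limsup_{x\to\infty}\frac{\log_2x}{\log\hat\Lambda_n(x)},\qquad\hat\theta_n=\limsup_{x\to\infty}\frac{\log x}{\log\hat\Lambda_n(x)}.$$

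With $\Lambda$ in place of $\hat\Lambda_n$, the first limit is $\tau$, and the second is $\theta$ when $\tau=0$. Theorem 1(i) with $q=2$ therefore gives:

**Corollary 1** *Under $(\mathbf C)$ and $(\mathbf A_1(\tau,\theta))$, we have $\hat\tau_n=\tau+O_P(\omega_n/\sqrt n)$, and $\hat x_{p_n}$ is consistent if $\omega_nt_n\log n=o(\sqrt n)$. If $\tau=0$, then $\hat\theta_n=\theta+O_P(\omega_n/\sqrt n)$.*

Logarithmic rates for the Weibull tail-coefficient can thus be avoided at all closed-form distributions simultaneously.

### 3.3 Application to the Fréchet maximum domain of attraction

When $\tau=1$, we may take $q=1$.

**Corollary 2** *Under $(\mathbf C)$ and $(\mathbf A_1(1,\theta))$, we have $\limsup_{x\to\infty}\log x/\hat\Lambda_n(x)=\theta+O_P(\omega_n/\sqrt n)$, and $\hat x_{p_n}$ is consistent if $\omega_nt_n=o(\sqrt n)$.*

Up to $\omega_n$, these are the rate and the range of the exact Pareto model. No second-order parameter appears, so the log-gamma distribution is covered.

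## 4 Concluding remarks

On the classes considered here, the range of extrapolation is governed by the kind of regularity of the tail and by the finiteness of its endpoint. The type of the tail need not be known.

The results have three limitations. First, they are pointwise in $F$, as is unavoidable when the threshold is unknown. Second, each range is optimal for its class as a whole, and smaller classes may allow more. Third, the list (a) is not effective, so (4) is not a practical procedure.

Finite endpoints with $\gamma\le-1/2$, and quantiles growing faster than all iterated exponentials, are not treated. Another open case lies between $(\mathbf C)$ and $(\mathbf N)$. The counterexamples in Theorem 2 are built on a function satisfying no algebraic differential equation. We do not know the range for non-oscillating densities which do satisfy one.

## 5 Proofs

### 5.1 Preliminary lemmas

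We use three groups of published facts.

**(H)** Every Hardy field is contained in one which includes the real constants and is closed under $\exp$, logarithms of positive germs and antiderivatives [16]. By the chain rule, if $\mathcal H$ is a Hardy field and $g\in\mathcal H$ tends to $+\infty$, then $\mathcal H\circ g^{-1}$ is a Hardy field. In particular, $y\circ\exp$ and $y\circ\log$ are Hardy germs whenever $y$ is.

**(P)** Our definable sets belong to the Pfaffian closure of the real field. This structure is o-minimal, meaning that its subsets of $\mathbb R$ are finite unions of points and intervals. It contains the antiderivatives of its continuous functions of one variable [22, 18], and its germs at $+\infty$ form a Hardy field. Each such germ $g\to\infty$ satisfies $\log_qg(x)\sim\log_lx$ for some $q,l\ge0$ [14].

**(O)** O-minimality has the following consequences [7].

- A definable set is a finite union of sets, each in definable bijection with an open subset of some $\mathbb R^\nu$. The largest such $\nu$ is its dimension.
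- A definable subset of $\mathbb R^\nu$ with empty interior is nowhere dense and has dimension less than $\nu$.
- A definable function on an open set is $C^1$ on a dense open subset.
- A point can be chosen definably in each set of a definable family of non-empty sets, and a definable equivalence relation has a definable set of representatives.

The six lemmas below are proved in the appendix. Given a class of the list (a)–(d) which contains $F$, a *competitor* is a member $G$ of that class such that

$$\|G-F\|<2\omega_n/\sqrt n\quad\text{and}\quad\|\bar G^{1/2}-\bar F^{1/2}\|<2\log n/\sqrt n.$$

**Lemma 1** *Fix a class of the list which contains $F$.*

*(i) With probability tending to one, $\hat F_n$ is a uniform limit of competitors.*

*(ii) For large $n$, if $y\ge3\log_2n$ and $\Lambda(x)\le\log n-y$, then every competitor satisfies $|\Lambda_G(x)-\Lambda(x)|\le8e^{-y/2}\log n$.*

On the event in (i), non-strict bounds on $\Lambda_G(x)$ which hold for all competitors also hold for $\hat\Lambda_n(x)$. In particular, on this event, for any $t_-<\log(1/p)<t_+$,

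$$\Lambda_G(x_-)\le t_-\ \text{ and }\ \Lambda_G(x_+)\ge t_+\ \text{ for all competitors}\quad\Longrightarrow\quad x_-\le\hat x_p\le x_+.\tag{8}$$

**Lemma 2** *Let $y$ be a Hardy germ. If $y(t)=o(t^c)$ with $c\notin\mathbb Z$, then $y^{(m)}(t)=o(t^{c-m})$ for all $m$. If $y\to\infty$, then $t^2y'(t)\to\infty$.*

The next lemma is the core of Proposition 2. Its first property is in the spirit of the stratification theorems of [15].

**Lemma 3** *Let $h:\mathcal A\times\mathbb R\to\mathbb R$ be definable and $q\ge1$. Suppose that the germs $h(\alpha,\cdot)$, $\alpha\in\mathcal A$, are distinct and that $\log_qh(\alpha,w)-w$ has a finite limit for each $\alpha$. Then $\mathcal A$ is a finite union of sets, each identified by a definable bijection with an open set $U\subset\mathbb R^\nu$, $\nu\ge0$, such that at every $\alpha_0\in U$:*

*(R1) There are an open ball $B$ with $\alpha_0\in B\subset U$, and $w_1$, such that on $B\times(w_1,\infty)$ the function $h$ is $C^1$, $h\ge\exp_q1$, $\partial_wh\ge1$ and $\nabla_\alpha\log_qh$ is bounded.*

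*(R2) The germs of $\partial_{\alpha_i}h(\alpha_0,\cdot)$, $i=1,\dots,\nu$, are linearly independent.*

The last three lemmas serve for the impossibility statements.

**Lemma 4** *Let $F$ have a density whose square root is absolutely continuous with square-integrable derivative. Suppose that, for some $\delta>0$, $V(t_n+\delta)-V(t_n-\delta)<n^{-1/2}$ for infinitely many $n$. Then no estimator is consistent on the translates of $F$.*

**Lemma 5** *For $\sigma\in\{0,1\}^{\mathbb N}$, let $V_\sigma$ be continuous and strictly increasing on $(0,\infty)$, and measurable in $\sigma$. Let $n_i\to\infty$ and let $T_i$ be intervals. Suppose that, for large $i$, whenever $\sigma$ and $\sigma'$ differ only in coordinate $i$,*

$$V_\sigma=V_{\sigma'}\text{ on }(0,\log n_i]\quad\text{and}\quad V_\sigma(T_i)\cap V_{\sigma'}(T_i)=\emptyset.$$

*Then, for every estimator, there is $\sigma$ such that $\limsup_iP(\Lambda(\tilde x_{n_i})\notin T_i)\ge1/8$ when $V=V_\sigma$.*

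Call a smooth function *flat* if it and all its derivatives are $O(z^{-N})$ at infinity for every $N$. The idea of perturbing a differentially transcendental Hardy germ goes back to Boshernitzan [4].

**Lemma 6** *Let $\phi(z)=\sum_{i\ge1}z^{-i!}$ for $z>1$. For every flat $\psi$, the function $\phi+\psi$ is a Hardy germ.*

Finally, Lagrange interpolation shows that every $C^m$ function $D$ on $[s-mb,s+2b]$ satisfies

$$\sup|D|\le C_m\Big(\max_{1\le i\le m}|D(s-ib)|+b^m\sup|D^{(m)}|\Big).\tag{9}$$

This replaces the linear extrapolation of the quantile plot used in [11]. Below, constants may depend on $F$ and on the chosen class, but not on $n$ or on the competitor. We fix a smooth non-decreasing function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1/2,\infty)$.

### 5.2 Proofs of the main results

**Proof of Proposition 1** – (i) By (P), the germs of $\Lambda$ and $V$ belong to the Pfaffian closure, and $\log_q\Lambda(x)\sim\log_lx$ for some $q,l$. One more logarithm gives (2). Moreover, $\Lambda\ge\log_{l+1}$ eventually, so $V\le\exp_{l+1}$ and $(\mathbf N)$ holds with $V_m=V$.

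(ii) We have $\log H(x)\sim\theta^{-1}\log x$. Hence $\log\Lambda(x)\sim\theta^{-1}\log x$ if $\tau=0$, and $\Lambda(x)\sim(\tau\theta^{-1}\log x)^{1/\tau}$ if $\tau>0$. Thus (2) holds with $(q,l)=(2,2)$ if $\tau=0$, with $(2,3)$ if $\tau>0$, and with $(1,2)$ if $\tau=1$.

(iii) Condition $(\mathbf A_2(\rho))$ implies $\log\ell(t)=c+O(t^{\rho/2})$, see [12, Theorem B.2.2]. Therefore

$$\log V(t)=c+\theta K_\tau(t)+O(e^{\rho K_\tau(t)/2}).$$

Since $\tau>0$, the Hardy germ $\exp(c+\theta K_\tau(t))$ eventually lies between $V(t-t^{-m-1})$ and $V(t+t^{-m-1})$, for every $m$. ∎

**Proof of Proposition 2** – *Step 1: reduction to countably many families.* Let $F$ satisfy $(\mathbf C)$ and (2), and put $L=\Lambda\circ\exp_l$. This is a Hardy germ and $\log_qL(w)-w$ converges. Hence $L'\to\infty$, while $L'/L^2=-(1/L)'\to0$. It follows that $h=L-\log L'$ is equivalent to $L$, so $\log_qh(w)-w$ converges as well. If $f$ is the density of $F$, then $e^{-h}=(f\circ\exp_l)\exp_l'$. Thus $h$ is definable, and $\bar F(\exp_lw)=\int_w^\infty e^{-h}$ for large $w$.

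Turning the real constants of its formula into variables, we write $h$ as $h(\alpha,\cdot)$, for one of the countably many functions $h(\alpha,w)$ definable without constants. For each of these functions, consider the $\alpha$ such that $\log_qh(\alpha,w)-w$ converges. By (O), choose among them a definable set $\mathcal A$ of representatives for the equality of germs, and apply Lemma 3.

Fix such a function $h$, one of the resulting open sets $U$, and integers $l\ge0$ and $w_0\ge1$. There are countably many such choices. For $B\subset U$, let $\mathcal C(B)$ be the set of $G$ such that, for some $\alpha\in B$,

$$\bar G(\exp_lw)=e^{-L(\alpha,w)}:=\int_w^\infty e^{-h(\alpha,v)}dv\quad\text{for all }w\ge w_0.$$

Every $F$ as above belongs to one of the classes $\mathcal C(U)$. An open cover of $U$ has a countable subcover. It is therefore enough to find, around each $\alpha_0\in U$, a ball $B$ for which $\mathcal C(B)$ has the stated property. Start with $B$ and $w_1$ from (R1), and put $x_0=\exp_l(\max(w_0,w_1))$.

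*Step 2: the parameter controls the whole tail.* On $B\times(w_1,\infty)$, the inequality $\partial_wh\ge1$ gives $e^{-L}\le e^{-h}$. Hence $L\ge h\ge\exp_q1$, and $|\nabla_\alpha h|\le C\Pi_q(h)\le C\Pi_q(L)$. The substitution $u=L(\alpha,v)$ yields

$$\int_w^\infty|\nabla_\alpha h|e^{-h}dv\le C\int_{L(\alpha,w)}^\infty\Pi_q(u)e^{-u}du\le C'\Pi_q(L(\alpha,w))e^{-L(\alpha,w)},$$

because $\Pi_q(u+v)\le(1+v)^q\Pi_q(u)$ for $u\ge\exp_q1$ and $v\ge0$. The right-hand side is bounded. By Fubini's theorem, $e^{-L(\cdot,w)}$ is absolutely continuous along segments of $B$, with derivative at most $C'\Pi_q(L)e^{-L}$ in absolute value. Since $\log_q'=1/\Pi_q$, we obtain

$$|\log_qL(\alpha,w)-\log_qL(\beta,w)|\le C'|\alpha-\beta|,\qquad\alpha,\beta\in B,\ w>w_1.\tag{10}$$

*Step 3: a compact interval controls the parameter.* Let $w_2>\max(w_0,w_1)$. The spaces of linear relations between the functions $\partial_{\alpha_i}h(\alpha_0,\cdot)$ on $[w_2,w_3]$ decrease with $w_3$. By (R2), one of them is trivial. Fix such a $w_3$ and define

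$$\Theta(\alpha)(w)=\int_{w_2}^we^{-h(\alpha,v)}dv,\qquad w\in[w_2,w_3].$$

The map $\Theta:B\to C([w_2,w_3])$ is $C^1$ and its differential at $\alpha_0$ is injective. After shrinking $B$, we thus have $|\alpha-\beta|\le C\|\Theta(\alpha)-\Theta(\beta)\|$ on $B$. If $G_1,G_2\in\mathcal C(B)$ have parameters $\alpha,\beta$, the last norm is at most $2\sup_J|G_1-G_2|$ with $J=\exp_l([w_2,w_3])$. Together with (10), this proves (3). ∎

**Proof of Theorem 1** – (i) Choose a class of Proposition 2 containing $F$. By (3), every competitor satisfies the bound (5). Lemma 1(i) transfers it to $\hat\Lambda_n$.

Let $\delta\in(0,1)$. We have $|\log_q(t_n\pm\delta)-\log_qt_n|\ge\delta/\Pi_q(t_n+1)$. If $\omega_n\Pi_q(t_n)=o(\sqrt n)$, this eventually exceeds $C\omega_n/\sqrt n$. Then (5) gives

$$\hat\Lambda_n(V(t_n-\delta))<t_n<\hat\Lambda_n(V(t_n+\delta)),$$

so that $|\Lambda(\hat x_{p_n})-t_n|\le\delta$. This proves (1).

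(ii) Under (6), eventually $t_n\le n$ and $\omega_n\Pi_q(t_n)\le t_n\log_1n\cdots\log_qn$. Sufficiency follows from (i) and Proposition 1(i).

If (6) fails, there are $q$ and $c>0$ such that $t_n\log_1n\cdots\log_qn\ge c\sqrt n$ along a subsequence. Along it, eventually $t_n-1\ge n^{1/4}$, and hence $\Pi_{q+1}(t_n-1)\ge c'\sqrt n$ for some $c'>0$. Take $F$ with a smooth positive density $f$, such that $F(x)=e^x$ near $-\infty$ and $\Lambda=\exp_{q+1}$ near $+\infty$. Its translates satisfy $(\mathbf C)$. Since $f'/f=O(\Lambda^2)$ at $+\infty$, we have $\int f'^2/f<\infty$. For $\delta<\min(1,c'/2)$, along the subsequence,

$$V(t_n+\delta)-V(t_n-\delta)\le2\delta/\Pi_{q+1}(t_n-1)<n^{-1/2}.$$

Lemma 4 concludes the proof. ∎

**Proof of Theorem 2** – (i) Take $m$ with $m\varepsilon\ge N+5$. Let $V_m\le\exp_i$ be given by $(\mathbf N)$, and put $j=i+r+1$. By (H), $W_F=\log_j\circ V_m\circ\exp_r$ is a Hardy germ. It tends to infinity and is at most $\log s$. Lemma 2 with $c=1/2$ shows that $F\in\mathcal N(r,j,m,s_0)$ for some $s_0$.

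Let $G$ be a competitor in this class. Write $\lambda_G=\log_r\Lambda_G$ and $x_G=\exp_jW_G$, and similarly for $F$. Put $b=s_n^{1-\varepsilon}$ and $D=W_F-W_G$.

Let $z$ be one of the nodes $s_n-b,\dots,s_n-mb$. Then $\lambda_F(x_F(z))\le s_n-b/2$. It follows that

$$\Lambda(x_F(z))\le\log n-\tfrac12(\log n)^{1-\varepsilon}.$$

This is immediate for $r=0$. For $r\ge1$, use $\exp_r(s_n-1)\le e^{-1}\log n$. Lemma 1(ii) now gives $\lambda_G(x_F(z))=z+O(s_n^{-m})$.

Since $\Lambda_G$ is non-decreasing and $|\lambda_G(x_G(s))-s|\le s^{-m}$, the point $x_F(z)$ lies between $x_G(z-Cs_n^{-m})$ and $x_G(z+Cs_n^{-m})$. As $W_G'\le1$, we get $|D(z)|\le Cs_n^{-m}$. Inequality (9) then yields

$$|D|\le Cs_n^{1-m\varepsilon}\quad\text{on }[s_n-mb,s_n+2b].$$

Put $\delta=s_n^{4-m\varepsilon}$ and let $u\in[s_n,s_n+b]$. On the above interval, $W_G'\ge(2s_n)^{-2}$. For large $n$, it follows that $W_F(u+2\delta)\ge W_G(u+\delta)$ and $W_F(u-2\delta)\le W_G(u-\delta)$. Consequently,

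$$\lambda_G(x_F(u-2\delta))\le u-\delta/2,\qquad\lambda_G(x_F(u+2\delta))\ge u+\delta/2.$$

Take $u=\log_{r+1}(1/p)$. By (8), $\hat x_p$ lies between $x_F(u-2\delta)$ and $x_F(u+2\delta)$. Hence $|\lambda_F(\hat x_p)-u|\le3\delta\le s_n^{-N}$.

(ii) and (iii) Sufficiency follows from (i). Suppose that (7) fails. We can choose $n_1<n_2<\cdots$, with $n_1$ as large as we wish, such that

$$a_i=s_{n_i},\qquad b_i=a_i^{\,i/(i+1)},\qquad u_i=\log_rt_{n_i}$$

satisfy $a_{i+1}\ge3a_i$ and $u_i>a_i+b_i$. For $\sigma\in\{0,1\}^{\mathbb N}$ and $s\ge a_1$, define

$$R_\sigma(s)=\sum_i\sigma_i\,\chi\Big(\frac{s-a_i}{b_i}\Big),\qquad S_\sigma(s)=s+s\phi(\log s)+R_\sigma(s).$$

Then $S_\sigma'\to1$, and for $n_1$ large we have $1/2\le S_\sigma'\le3/2$ for all $\sigma$. Fix $\tau$ and $\theta$, and set

$$V_\sigma(t)=\exp\{\theta K_\tau(\exp_rS_\sigma(\log_rt))\},\qquad t\ge\exp_ra_1.$$

Extend $V_\sigma$ continuously to smaller $t$ with slope one. The extension does not depend on $\sigma$.

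We first check that $V_\sigma$ is a Hardy germ. We have $R_\sigma(s)=O(\log s)$. For $m\ge1$, the function $s^mR_\sigma^{(m)}(s)$ is $O(s^{m/(i+1)})$ on $[a_i,2a_i]$ and vanishes outside these intervals. Thus $\psi(z)=e^{-z}R_\sigma(e^z)$ and each of its derivatives are $O(e^{-z/2})$, so $\psi$ is flat. Since

$$S_\sigma(e^z)=e^z(1+\phi(z)+\psi(z)),$$

Lemma 6 and (H) show that $V_\sigma$ is a Hardy germ. It tends to infinity and is bounded by an iterated exponential, so $(\mathbf N)$ holds.

If $r=0$, then

$$\frac{(\log V_\sigma)'(t)}{K_\tau'(t)}=\theta\Big(\frac{S_\sigma(t)}t\Big)^{\tau-1}S_\sigma'(t)\to\theta.$$

Hence $V_\sigma\circ K_\tau^{\leftarrow}\circ\log$ is regularly varying with index $\theta$, which is $(\mathbf A_1(\tau,\theta))$.

Changing $\sigma_i$ from 0 to 1 leaves $V_\sigma$ unchanged on $(0,\log n_i]$. It translates by 1 the interval $S_\sigma([u_i-1/4,u_i+1/4])$, whose length is at most $3/4$. Lemma 5 therefore applies with $T_i=\exp_r([u_i-1/4,u_i+1/4])$, and no estimator is $r$-consistent for all $\sigma$. ∎

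**Proof of Theorem 3** – (i) The distribution $F^*$ satisfies $(\mathbf C)$. It therefore belongs to a class $\mathcal C$ of Proposition 2, with some $q$, $x_0$ and $J$. We work in $\mathcal C^*(I)$, where $I$ contains $x^*$ and its length is chosen below. For a competitor $G$, put $\eta=\|G-F\|$ and $\Delta=x_G^*-x^*$.

With $x=x^*-1/y$, we have $F^*(y)=F(x)$ and $G^*(y)=G(x+\Delta)$. The function $F$ is $C^1$ near the compact set $\{x^*-1/y:y\in J\}$. If $I$ is short enough, it follows that $\sup_J|G^*-F^*|\le\eta+C|\Delta|$. Writing $\mu=\log_q\Lambda$, we deduce from (3) that

$$|\log_q\Lambda_G(x+\Delta)-\mu(x)|\le C_1(\eta+|\Delta|),\qquad x^*-1/x_0<x<x^*.\tag{11}$$

The constant $C_1$ remains valid when $I$ is shortened.

By Lemma 2 applied to $\log_q\Lambda_{F^*}$, we have $\mu'(x)\to\infty$ as $x\uparrow x^*$. Choose $x_1$ in the range of (11) such that $\mu'\ge2C_1$ on a compact neighbourhood of $x_1$ within that range. Shorten $I$ so that $x_1+\Delta$ always lies in this neighbourhood. There, $\log_q\Lambda_G=\mu+O(\eta)$ for large $n$. Hence (11) gives

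$$2C_1|\Delta|\le|\mu(x_1+\Delta)-\mu(x_1)|\le C_1|\Delta|+O(\eta).$$

Both $\Delta$ and the right-hand side of (11) are therefore $O(\omega_n/\sqrt n)$.

Let $\delta\in(0,1)$ and $t\in[\log n,A\log n]$. For large $n$, (11) shows that $\Lambda_G(V(t\pm2\delta)+\Delta)$ is within $\delta$ of $t\pm2\delta$. Since $(\log V')'\to\gamma$, we have $V'\ge n^{-A|\gamma|-o(1)}$ on $[t-3,t+3]$, uniformly in $t$. As $A|\gamma|<1/2$, this is eventually larger than $|\Delta|/\delta$. Thus

$$\Lambda_G(V(t-3\delta))\le t-\delta,\qquad\Lambda_G(V(t+3\delta))\ge t+\delta.$$

By (8), $|\Lambda(\hat x_p)-t|\le3\delta$ for $p=e^{-t}$.

(ii) Sufficiency follows from (i), since $|\gamma|<1/2$. If $d_n\ne o(\log n)$, there is $A>1$ such that $t_n\ge A\log n$ infinitely often. Take $F$ with endpoint 0 and a smooth positive density $f$ on $(-\infty,0)$, such that $F(x)=e^x$ near $-\infty$ and $\bar F(x)=|x|^{2A}$ just below 0. Its translates satisfy $(\mathbf C^*)$ with $\gamma=-1/(2A)$. Since $2A>2$, the function $\sqrt f$ meets the requirement of Lemma 4. Finally, $V(t)=-e^{-t/(2A)}$ for large $t$, so $V(t_n+1/4)-V(t_n-1/4)<n^{-1/2}$ infinitely often. Lemma 4 applies. ∎

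**Proof of Theorem 4** – (i) Choose a rational $a\in(|\gamma|,1/2)$ and an integer $M\ge3$ such that

$$a(M+K)+1-M/2\le-N-1,$$

and put $m=M+4$. The Hardy germ $W_F=\log V'$ is $o(t^{3/2})$. By Lemma 2, $F\in\mathcal N^*(a,m,t_0)$ for some $t_0$. Let $G$ be a competitor and write $L=\log n$. Lemma 1(ii) shows that, for $y\ge3\log L$ and $L/2\le t\le L-y$,

$$V_G(t-\eta)\le V(t)\le V_G(t+\eta),\qquad\eta=16Le^{-y/2}.\tag{12}$$

First take $y=\sqrt L/2$, and apply (12) at $z$ and $z+\sqrt\eta$, where $z=L-i\sqrt L$ and $1\le i\le m$. Since $W_F$ and $W_G$ are $a$-Lipschitz, subtraction gives

$$\sqrt\eta\,V'(z)=\sqrt\eta\,V_G'(z)\,(1+O(\sqrt\eta)).$$

Hence $W_F(z)-W_G(z)=O(\sqrt\eta)$, which is smaller than every negative power of $L$. Inequality (9) with $b=\sqrt L$ yields $|W_F-W_G|\le CL^{2-m/2}=CL^{-M/2}$ on

$$T=[L-M\log L-1,\ L+K\log L+1].$$

Let $v=\min_TV'$. On $T$, both $V'$ and $V_G'$ lie between $v/2$ and $CvL^{a(M+K)}$, and they differ by at most $CvL^{a(M+K)-M/2}$. Apply (12) with $y=M\log L$ at $t=L-y$, and then integrate $V'-V_G'$. We obtain

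$$\sup_T|V-V_G|\le CvL^{a(M+K)+1-M/2}\le CvL^{-N-1}.$$

Put $\delta=L^{-N}/2$. For large $n$ and all $t\in[L,L+K\log L]$, it follows that $V(t-2\delta)\le V_G(t-\delta)$ and $V(t+2\delta)\ge V_G(t+\delta)$. By (8), $|\Lambda(\hat x_p)-t|\le L^{-N}$ for $p=e^{-t}$.

(ii) Sufficiency follows from (i). Otherwise, choose $n_i$ such that $L_i=\log n_i$ satisfies $L_1\ge3$, $L_{i+1}\ge L_i+1$ and $d_{n_i}\ge i\log L_i$. Fix $\gamma\in(-1/2,0)$. The functions

$$\psi_\sigma(t)=\sum_i\sigma_ie^{\gamma d_{n_i}/2}\chi'(t-L_i)$$

are non-negative, uniformly bounded and flat. Let $V_\sigma(t)=t$ for $t\le2$, and

$$V_\sigma(t)=2+\int_2^te^{\gamma u}(1+\phi(u)+\psi_\sigma(u))\,du,\qquad t>2.$$

By Lemma 6 and (H), $V_\sigma$ is a Hardy germ. It is bounded and $V_\sigma''/V_\sigma'\to\gamma$, so $(\mathbf N^*)$ holds.

Changing $\sigma_i$ from 0 to 1 leaves $V_\sigma$ unchanged on $(0,L_i]$. Beyond $L_i+1$, it adds a constant which is at least $\exp(\gamma(L_i+1+d_{n_i}/2))$. The image of $T_i=[t_{n_i}-1,t_{n_i}+1]$ has length $O(\exp(\gamma(L_i+d_{n_i})))$, which is smaller for large $i$. Lemma 5 concludes the proof. ∎

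## Appendix: Proof of auxiliary results

**Proof of Lemma 1** – (i) We first show that $P(F\in\mathcal B_n)\to1$. The variable $\sqrt n\|F_n-F\|$ is bounded in probability, which handles the first constraint. The Kullback divergence dominates the squared Hellinger distance. Hence Chernoff's bound gives $P(|\sqrt{Z/n}-\sqrt p|\ge y)\le2e^{-ny^2}$ for $Z$ binomial with parameters $n$ and $p$. Applying this at the points where $\bar F$ is a multiple of $1/n$, and using monotonicity, we get

$$P\big(\|\bar F_n^{1/2}-\bar F^{1/2}\|\ge y+n^{-1/2}\big)\le2(n+1)e^{-ny^2}.$$

The choice $y=(\log n-1)/\sqrt n$ handles the second constraint.

Let $\mathcal K_{i_0}$ be the closure of the given class, and suppose that $F\in\mathcal B_n$. Each $\mathcal K_i$ with $i\le i_0$ which does not contain $F$ is at a positive distance from $F$. It therefore misses $\mathcal B_n$ once $n$ exceeds a non-random value. By induction on $i\le i_0$, the rule then accepts exactly those $\mathcal K_i$ which contain $F$. Thus $\hat F_n\in\mathcal K_{i_0}$.

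By the triangle inequality, $\hat F_n$ satisfies the two strict inequalities defining competitors. So do all members of the class which are close enough to it.

(ii) We have $|(\bar G(x)/\bar F(x))^{1/2}-1|\le2e^{-y/2}\log n\le1/2$ for large $n$. It remains to use $|\log(1+u)|\le2|u|$ for $|u|\le1/2$. ∎

**Proof of Lemma 2** – By (H), $y'(t)/(ct^{c-1})$ is a Hardy germ, so it has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, this limit equals $\lim y(t)/t^c=0$. The first claim follows by induction. Similarly, $t^2y'(t)$ has a limit. If this limit were not $+\infty$, then $y$ would be bounded above. ∎

**Proof of Lemma 3** – We argue by induction on the dimension of $\mathcal A$. By (O), we may assume that $\mathcal A$ is open in $\mathbb R^\nu$. For each $\alpha$, the Hardy germ $h(\alpha,\cdot)$ grows at least exponentially, so it and its derivative tend to infinity. This settles the case $\nu=0$.

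Let $\nu\ge1$. The points satisfying (R1) and (R2) form a definable set, and it suffices to prove that this set is dense. Indeed, we then take its interior as $U$, and apply the induction hypothesis to $\mathcal A\setminus U$, which has smaller dimension.

We use the following observation. *If $S\subset\mathbb R^{\nu+1}$ is definable, every ball contains a ball $B$ such that, for some $w_1$, the set $B\times(w_1,\infty)$ lies in $S$ or in its complement.* By o-minimality, for each $\alpha$, either $(\alpha,w)\in S$ for all large $w$, or $(\alpha,w)\notin S$ for all large $w$. One of these alternatives holds throughout a smaller ball. The threshold in $w$ can be chosen as a definable function of $\alpha$. By (O), it is bounded on a still smaller ball.

Start from any ball in $\mathcal A$ and apply the observation finitely many times. The set where $h$ is not locally $C^1$ has empty interior, so we obtain a set $B\times(w_1,\infty)$ on which $h$ is $C^1$. In the same way, we may assume that $h\ge\exp_q1$ and $\partial_wh\ge1$ there. The limit $c(\alpha)$ of $\log_qh(\alpha,w)-w$ is definable, so we may also assume that it is $C^1$ with bounded gradient on $B$.

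Put $g(\alpha,w)=\log_qh(\alpha,w)-w-c(\alpha)$. The set $\{\partial_{\alpha_i}g>1\}$ cannot contain the product of a ball and a half-line. If it did, integration along a segment parallel to the $i$-th axis would contradict the convergence of $g$ to 0 at both ends of the segment. The same is true of $\{\partial_{\alpha_i}g<-1\}$. After further shrinking, $|\partial_{\alpha_i}g|\le1$ on $B\times(w_1,\infty)$ for all $i$. Thus (R1) holds at every point of $B$.

Suppose that (R2) fails at every point of $B$. By definable choice, there are definable $\xi(\alpha)\ne0$ and $w(\alpha)\ge w_1$ such that

$$\xi(\alpha)\cdot\nabla_\alpha h(\alpha,w)=0\quad\text{for all }w>w(\alpha).$$

On a smaller ball, $\xi$ is $C^1$ and $w(\cdot)$ is bounded. The germ $h(\alpha,\cdot)$ is then constant along an integral curve of $\xi$, which contradicts the assumption that the germs are distinct. Hence $B$ contains a point satisfying both properties. ∎

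**Proof of Lemma 4** – Let $f$ be the density. We have $\int(\sqrt{f(x-a)}-\sqrt{f(x)})^2dx\le Ca^2$. The Hellinger affinity between the laws of the $n$-samples with shifts $\alpha$ and $\alpha+n^{-1/2}$ is therefore bounded below for large $n$. So the sum of the two errors of any test between them is at least some $c>0$.

Let $R_n(\alpha)$ be the probability, under the shift $\alpha$, that $\tilde x_n-\alpha\notin[V(t_n-\delta),V(t_n+\delta)]$. Consistency would imply $R_n(\alpha)\to0$ for every $\alpha$. For infinitely many $n$, the intervals attached to $\alpha$ and $\alpha+n^{-1/2}$ are disjoint, so that $R_n(\alpha)+R_n(\alpha+n^{-1/2})\ge c$ for all $\alpha$. For these $n$, we get $\int_0^2R_n\ge c/2$, which contradicts dominated convergence. ∎

**Proof of Lemma 5** – Represent the sample as $V_\sigma(E_1),\dots,V_\sigma(E_n)$, with independent standard exponential $E_1,\dots,E_n$. Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. With probability at least $(1-1/n_i)^{n_i}\ge1/4$, their samples of size $n_i$ coincide. On this event, the estimator misses at least one of $V_\sigma(T_i)$ and $V_{\sigma'}(T_i)$.

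Let $R_i(\sigma)$ be the probability in the statement. Then $R_i(\sigma)+R_i(\sigma')\ge1/4$. The mean of $R_i$ under the uniform product measure on $\{0,1\}^{\mathbb N}$ is thus at least $1/8$. By Fatou's lemma applied to $1-R_i$, so is the mean of $\limsup_iR_i$. ∎

**Proof of Lemma 6** – The function $\phi$ satisfies no algebraic differential equation over $\mathbb R(z)$. We recall the classical gap argument, see [17].

Put $x=1/z$ and $\partial=x\,d/dx$. Suppose that $Q(x,\phi,\partial\phi,\dots,\partial^m\phi)=0$, with $Q(x,y_0,\dots,y_m)\ne0$ of minimal degree. By minimality, the power series $Q_l=(\partial Q/\partial y_l)(x,\phi,\dots,\partial^m\phi)$ are not all zero. Let $v$ be their least order. Let $\phi_i$ be the partial sum of degree $i!$, and put $M=(i+1)!$. Taylor's formula gives

$$Q(x,\phi_i,\dots,\partial^m\phi_i)=-x^M\sum_lM^lQ_l+O(x^{2M}).$$

For large $i$, the right-hand side has a non-zero term of degree $M+v$. The left-hand side is a polynomial of degree at most $i!\deg Q<M$, a contradiction.

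Consequently, for every non-zero polynomial $Q$, the function $Q(z,\phi,\phi',\dots,\phi^{(m)})$ is a non-zero convergent Laurent series in $1/z$. It is therefore equivalent to $cz^k$ for some $c\ne0$ and $k\in\mathbb Z$. Replacing $\phi$ by $y=\phi+\psi$ changes it by a flat function, so the result is eventually non-zero. Every non-zero element of the differential ring $\mathbb R[z,y,y',\dots]$ is thus an invertible germ, and the field of fractions of this ring is a Hardy field containing $y$. ∎
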